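# Identities for Projections onto Convex Sets in Hilbert Space

Claude

*Autonomous unpublished manuscript*

We ask whether the nearest-point projections of a real Hilbert space $H$ onto its closed convex sets can be characterized by identities, that is, by unconditional equations built from the vector operations, the inner product, and the map itself. If $H$ is infinite dimensional, they cannot: every identity which they all satisfy is also satisfied by every linear idempotent. If $H$ has finite dimension $d\geqslant 2$, they can, and among continuous maps the least number of evaluations of the map that must be allowed in an identity is exactly $d+2$. For closed convex cones, three evaluations suffice in every dimension, with no continuity assumption. When $\dim H\geqslant 3$, an example shows that two do not suffice for cones, and that no number suffices if the map is applied only to linear combinations with constant coefficients.

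## I. Introduction

Throughout, $H$ denotes a real Hilbert space, convex sets are non-empty, and cones contain $\mathbf 0$. The *projection* onto a closed convex set $C$ is the map $p_C$ sending each point to its nearest point in $C$. A map $n:H\to H$ is the projection onto a closed subspace exactly when

$$\langle n(x),\,y-n(y)\rangle=0\qquad\text{for all }x,y\in H.$$

Ingram and Marsh [4, Cor. 1] found an algebraic characterization for cones. A continuous map $n$ is the projection onto a closed convex cone exactly when it is idempotent, positively homogeneous, and *face-linear*:

$$n(x+y)=n(x)+n(y)\iff \langle n(x),y\rangle=\langle n(x),n(y)\rangle=\langle x,n(y)\rangle .$$

They raised the possibility of a similar characterization for all closed convex sets. The condition for subspaces is an identity, whereas face-linearity is a pair of implications. This suggests the following way to make their problem precise.

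QUESTION 1. *Can the projections onto closed convex sets, or onto closed convex cones, be characterized by identities? If so, how long must the identities be?*

The *length* of an identity is the number of evaluations of $n$ that it uses (see Section II). Inner products may appear as coefficients. We place no limit on degrees, on the number of variables, or on the number of identities.

Our main result is a lower bound. If $\dim H=d\geqslant2$, an identity of length at most $d+1$ which holds for all projections onto closed convex sets holds for every linear idempotent, symmetric or not. Hence no family of identities characterizes these projections in infinite dimensions, even among bounded linear operators. For finite $d$ the bound is attained: two identities, of lengths $3$ and $d+2$, characterize them among continuous maps. One further evaluation removes the continuity assumption.

For cones, length $3$ suffices in every Hilbert space, without continuity, and is least possible if $\dim H\geqslant3$. In these dimensions we also show that the implication "$\Leftarrow$" in face-linearity cannot be replaced by identities in which $n$ is applied only to linear combinations with constant coefficients.

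The closest earlier result is that of [4]. The classical characterization for convex sets uses an inequality; see Zarantonello [10] and Lemma 1 below. Bruck [1] studies related conditions for retractions of Banach spaces. Converses of Moreau's decomposition theorem [6] are given by Soltan [8] and by Németh and Németh [7], and idempotence of $I-p_C$ is studied in [5]. These works do not treat Question 1, and we know of no earlier lower bound for it.

## II. Projections and Identities

A *scalar form* is a real polynomial in finitely many scalar variables and in the inner products of finitely many vector variables. A *vector form* is a sum of vector variables, each multiplied by a scalar form.

Let $\xi$ be a finite list of vector and scalar variables. An *identity of length $N$* consists of vector forms $T_1,\dots,T_N$ and a scalar form $F$. A map $n:H\to H$ *satisfies* it if, for every value of $\xi$, the vectors

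$$k_i=n\bigl(T_i(\xi,k_1,\dots,k_{i-1})\bigr),\qquad 1\leqslant i\leqslant N,$$

obey $F(\xi,k_1,\dots,k_N)=0$. A vector equation $V=\mathbf 0$ is included by taking $F=\langle V,V\rangle$.

A family of identities *characterizes* a class $\mathcal P$ among the maps of a larger class if the members of $\mathcal P$ are exactly the maps of that larger class which satisfy the family. The family may depend on $H$.

We need three lemmas. The first is standard.

LEMMA 1. *Let $C$ be closed and convex, and let $p=p_C$.*

(i) *$k=p(x)$ if and only if $k\in C$ and $\langle x-k,y-k\rangle\leqslant0$ for all $y\in C$.*

(ii) *$p$ is non-expansive, and $p\bigl(p(x)+\lambda(x-p(x))\bigr)=p(x)$ for $\lambda\geqslant0$.*

(iii) *Let $(t_i,k_i)$ be any non-empty family of pairs of vectors. Some projection onto a closed convex set sends each $t_i$ to $k_i$ if and only if $\langle t_i-k_i,k_j-k_i\rangle\leqslant0$ for all $i,j$.*

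(iv) *Some projection onto a closed convex cone does so if and only if $\langle t_i-k_i,k_i\rangle=0$ and $\langle t_i-k_i,k_j\rangle\leqslant0$ for all $i,j$.*

For (i) and (ii), see [2, 10]. Parts (iii) and (iv) follow from (i), using the closed convex set or cone generated by the $k_i$. Finite interpolation conditions of this kind are used systematically in [9].

The next lemma shows that strict interpolation data can be extended to a new point, with strict inequalities, except in two cases where the new value is forced.

LEMMA 2. *Let $r\geqslant1$, and let $q_1,\dots,q_r$ and non-zero $m_1,\dots,m_r$ satisfy $\langle m_l,q_h-q_l\rangle<0$ for $h\ne l$. Suppose $t$ lies neither in the convex hull of the $q_l$ nor on any ray $\{q_l+\lambda m_l\mid\lambda\geqslant0\}$. Then there is a point $q$ such that, for all $l$,*

$$\langle m_l,q-q_l\rangle<0\qquad\text{and}\qquad\langle t-q,q_l-q\rangle<0 .$$

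*Proof.* Put $f_l(y)=\langle m_l,y-q_l\rangle$ and $g_l(y)=\langle t-y,q_l-y\rangle$. Let $C$ be the convex hull of the $q_l$, and let $D=\{y\mid f_l(y)\leqslant0\text{ for all }l\}$. Then $C\subseteq D$, and $q_l$ is the only zero of $f_l$ in $C$. Let $a=p_C(t)$ and $b=p_D(t)$. By Lemma 1(i), every $g_l$ is non-positive at $a$ and at $b$.

Suppose $a=b$. Since $t\ne a$, this point is on the boundary of $D$, and so it equals some $q_l$. Near $q_l$, the set $D$ coincides with the half-space $f_l\leqslant0$. Thus $t-q_l$ is a non-negative multiple of $m_l$, contrary to assumption.

So $a\neq b$. The $g_l$ are strictly convex, and hence are negative at $c=(a+b)/2\in D$. For small $\delta>0$, all the $f_l$ are negative at $q_1-\delta m_1$. Moving $c$ slightly toward this point gives $q$. ∎

LEMMA 3. *Let $0\leqslant r<d$. Let $W(\eta,v_1,\dots,v_r)$ be a polynomial map into $\mathbf R^d$, where $v_i\in\mathbf R^d$ and $\eta$ ranges over a finite dimensional space. If $W$ lies in the span of $v_1,\dots,v_r$ on a non-empty open set, then there are polynomials $\lambda_i$ such that $W=\sum\lambda_iv_i$ everywhere.*

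*Proof.* The case $r=0$ is clear. Otherwise, since $r<d$, the matrix with columns $v_i$ has two distinct $r\times r$ minors $\Delta$ and $\Delta'$. Shrink the open set so that neither vanishes on it. By Cramer's rule, the coefficients of $W$ there are $\lambda_i=P_i/\Delta=P_i'/\Delta'$, with $P_i,P_i'$ polynomials. Hence $\Delta'P_i=\Delta P_i'$ identically.

The determinant of a matrix of independent variables is irreducible, and $\Delta,\Delta'$ are not proportional. So $\Delta$ divides $P_i$, and $\lambda_i$ is a polynomial. The equation $W=\sum\lambda_iv_i$ now extends from the open set to the whole space. ∎

## III. A Lower Bound for Closed Convex Sets

We follow an identity one evaluation at a time. Each value of the projection will be either a new independent variable or a forced value. Lemma 3 shows that the forced values are given by formulas which every linear idempotent respects.

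THEOREM 1. *Let $\dim H=d$, where $2\leqslant d\leqslant\infty$. If an identity of length $N\leqslant d+1$ is satisfied by all projections onto closed convex subsets of $H$, then it is satisfied by every linear map $A:H\to H$ with $A^2=A$.*

*Proof.* We may assume $N\geqslant1$. Suppose first that $H=\mathbf R^d$, and let $\Xi$ be the space of values of $\xi$. For $j=1,\dots,N$ in turn, we construct:

- indices $i_1<\dots<i_r\leqslant j$;
- polynomial maps $K_1,\dots,K_j$ from $X=\Xi\times H^r$ to $H$;
- a non-empty open set $U\subseteq X$.

Points of $X$ are written $(\xi,q_1,\dots,q_r)$, and we put

$$t_i=T_i(\xi,K_1,\dots,K_{i-1}),\qquad m_l=t_{i_l}-q_l .$$

We require that, on $U$,

$$m_l\neq\mathbf 0\quad\text{and}\quad\langle m_l,q_h-q_l\rangle<0\qquad(h\neq l).\tag{1}$$

We also require each index $i\leqslant j$ to be of one of three kinds:

(a) $i=i_l$ and $K_i=q_l$.

(b) $K_i=t_i=\sum_{i_l<i}\lambda_lq_l$, where $\sum\lambda_l=1$.

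(c) $t_i=q_l+\lambda m_l$ and $K_i=q_l$, for some $l$ with $i_l<i$.

Here the coefficients are polynomials which are non-negative on $U$, and the equations hold on all of $X$. It follows by induction on $i$ that $t_i$ depends only on $\xi$ and on those $q_l$ with $i_l<i$.

For $j=1$, take $i_1=1$, $K_1=q_1$, and $U=\{q_1\ne t_1\}$. Suppose the construction has reached $j<N$. Then $r\leqslant j\leqslant d$. Let $t=t_{j+1}$. Let $Z_0$ be the subset of $U$ on which $t$ is in the convex hull of the $q_l$. For $1\leqslant l\leqslant r$, let $Z_l$ be the subset on which $t-q_l$ is a non-negative multiple of $m_l$. All these sets are relatively closed in $U$, since the $m_l$ do not vanish there.

*Case 1: $Z_0$ has an interior point.* Use $\xi,q_1,q_2-q_1,\dots,q_r-q_1$ as coordinates. Since $r-1<d$, Lemma 3 applies to $t-q_1$. It gives $t=\sum\lambda_lq_l$ on $X$, with polynomial coefficients whose sum is $1$. Replace $U$ by a non-empty open subset of $Z_0$ on which the $q_l$ are affinely independent. There the $\lambda_l$ are barycentric coordinates, and so are non-negative. Put $K_{j+1}=t$.

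*Case 2: some $Z_l$ with $l\geqslant1$ has an interior point.* Since $t_{i_l}$ does not depend on $q_l$, replacing $q_l$ by $m_l$ is a polynomial change of coordinates with polynomial inverse. Since $1<d$, Lemma 3 gives $t-q_l=\lambda m_l$ on $X$, with $\lambda$ a polynomial. Replace $U$ by the interior of $Z_l$, and put $K_{j+1}=q_l$.

*Case 3: all these sets are nowhere dense in $U$.* Some point of $U$ lies in none of them. Adjoin a variable $q_{r+1}$, and put $i_{r+1}=j+1$ and $K_{j+1}=q_{r+1}$. Replace $U$ by the open subset of $U\times H$ on which (1) holds for all $r+1$ indices. This subset is non-empty by Lemma 2.

This completes the construction. At a point of the final set $U$, let $C$ be the convex hull of the $q_l$. By (1), (a)–(c), and Lemma 1, we have $p_C(t_i)=K_i$ for every $i$. The polynomial $F(\xi,K_1,\dots,K_N)$ therefore vanishes on $U$, and hence on $X$.

Now fix $\xi$, define $k_i=AT_i(\xi,k_1,\dots,k_{i-1})$, and put $q_l=k_{i_l}$. We check by induction that $K_i=k_i$ at this point of $X$. If this holds for earlier indices, then $k_i=At_i$. Kind (a) is immediate. In kind (b), $t_i$ is in the range of $A$, so $At_i=t_i=K_i$. In kind (c), $m_l=(I-A)t_{i_l}$ is in the kernel of $A$, so $At_i=q_l=K_i$. Hence $F(\xi,k_1,\dots,k_N)=0$.

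Finally, let $H$ be infinite dimensional, and fix $\xi$. Choose a finite dimensional subspace $E_0$ which contains the vectors of $\xi$ and has dimension greater than $N$. Then $E=E_0+AE_0$ is invariant under $A$. Every projection of $E$ onto a closed convex subset is the restriction of a projection of $H$, and so satisfies the identity. The finite dimensional case applies to $A|_E$. ∎

When $d$ is finite, the proof uses only that $F$ and the $T_i$ are polynomial in the coordinates. Allowing constant vectors or determinants in identities would not weaken the bound.

COROLLARY 1. *If $H$ is infinite dimensional, no family of identities characterizes the projections onto closed convex sets among continuous maps. Indeed, any family which they satisfy is also satisfied by every non-symmetric bounded linear idempotent.*

The restriction to identities matters. By Lemma 1(iii), the implication "$\langle x-n(x),n(y)-n(x)\rangle=\sigma^2\Rightarrow\sigma=0$" characterizes these projections in every dimension. It is merely the usual inequality written another way.

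## IV. Identities Which Attain the Bound

Let $\dim H=d<\infty$. The following identities have vector variables $x,y,w$ and scalar variables $\rho,\sigma,\tau$. Write

$$k=n(x),\qquad m=x-k,\qquad a=\langle m,n(y)-k\rangle .$$

The first identity, of length $3$, is

$$n\bigl(k+(\sigma^2-\rho^2a)\,m\bigr)=k.\tag{2}$$

For the second, put

$$\begin{aligned}
R&=1+\|m\|^2+\|w\|^2+\sigma^2, &\qquad \lambda&=8R^2+\tau^2-\rho^2a,\\
e&=n(k+\lambda m+w)-k, & \varepsilon&=-\langle m,e\rangle,\\
c_1&=k+\varepsilon(\varepsilon+\sigma^2)\,e, & u_1&=\varepsilon^4m .
\end{aligned}$$

For $j=1,\dots,d$, put

$$z_j=n(c_j+u_j),\qquad c_{j+1}=\tfrac12(c_j+z_j),\qquad u_{j+1}=\varepsilon\,\langle c_j+u_j-z_j,\,e\rangle\,m .$$

The identity is

$$u_{d+1}=\mathbf 0.\tag{3}$$

It has length $d+3$. Let (3′) be the identity obtained by setting $\rho=0$. It does not use $n(y)$, and so has length $d+2$.

The idea is that, for a projection, each non-zero $u_j$ exhibits one more dimension of the convex set.

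LEMMA 4. *Every projection $n=p_C$ onto a closed convex set satisfies* (2), (3), *and* (3′).

*Proof.* By Lemma 1(i), $a\leqslant0$ and $\varepsilon\geqslant0$. Thus $\lambda\geqslant8R^2$, and Lemma 1(ii) gives (2). It also gives $n(k+\lambda m)=k$, so $\|e\|\leqslant\|w\|$. Lemma 1(i), applied at $k+e$ and tested against $k$, gives $\langle\lambda m+w-e,-e\rangle\leqslant0$. Hence $\lambda\varepsilon\leqslant\|w\|^2\leqslant R$, and so $\varepsilon R\leqslant1/8$. Consequently

$$\varepsilon\|m\|^2\leqslant\tfrac18,\qquad \varepsilon\|m\|\,\|e\|\leqslant\tfrac18,\qquad \varepsilon^2\leqslant\varepsilon(\varepsilon+\sigma^2)\leqslant\tfrac18 .\tag{4}$$

Since $k$ and $k+e$ are in $C$, convexity shows that every $c_j$ is in $C$. We prove the following by induction.

$(*)$ *If $u_j\ne\mathbf 0$, there is a $j$-dimensional subspace $L_j$ containing $e$ such that $c_j+v\in C$ whenever $v\in L_j$ and $\|v\|\leqslant2\|u_j\|$.*

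If $u_1\ne\mathbf 0$, then $e\neq\mathbf 0$. From $\varepsilon\leqslant\|m\|\|e\|$ and (4), we get $2\|u_1\|\leqslant\varepsilon^2\|e\|$. By (4) again, $c_1$ is at distance at least $\varepsilon^2\|e\|$ from both ends of the segment $[k,k+e]$. So we may take $L_1=\mathbf Re$.

Suppose $u_{j+1}\neq\mathbf 0$. Then $e\ne\mathbf 0$. Also $u_j\ne\mathbf 0$, since otherwise $z_j=c_j$ and $u_{j+1}=\mathbf 0$. Write $u=u_j$ and $z=z_j-c_j$. Let $u'$ be the orthogonal projection of $u$ onto $L_j$, and let $h$ be the distance from $z$ to $L_j$. Non-expansiveness gives $h\leqslant\|z\|\leqslant\|u\|$.

The two points $c_j+u'\pm(\|u\|/\|e\|)e$ are in $C$ by $(*)$. Testing Lemma 1(i) at $z_j$ against them, we obtain

$$\frac{\|u\|}{\|e\|}\,|\langle u-z,e\rangle|\leqslant\langle u-z,z-u'\rangle=\langle u-u',z-u'\rangle-\|z-u'\|^2\leqslant\|u\|\,h .$$

The last step uses $u-u'\perp L_j$. It follows that

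$$\|u_{j+1}\|\leqslant\varepsilon\|m\|\,\|e\|\,h\leqslant h/8 .$$

In particular $h>0$, and $L_{j+1}=L_j+\mathbf Rz$ has dimension $j+1$.

Let $v=\mu z+v'$, where $v'\in L_j$ and $\|v\|\leqslant h/4$. Then $|\mu|\leqslant1/4$, and $\|v'\|\leqslant h/4+\|z\|/4\leqslant\|u\|/2$. Therefore

$$c_{j+1}+v=\left(\tfrac12+\mu\right)z_j+\left(\tfrac12-\mu\right)\left(c_j+\frac{v'}{\frac12-\mu}\right)$$

is a convex combination of points of $C$. Since $2\|u_{j+1}\|\leqslant h/4$, this proves $(*)$.

There is no subspace of dimension $d+1$, so $u_{d+1}=\mathbf 0$. ∎

THEOREM 2. *Let $1\leqslant\dim H=d<\infty$. For a map $n:H\to H$, the following are equivalent.*

(i) *$n$ is the projection onto a closed convex set.*

(ii) *$n$ satisfies* (2) *and* (3).

(iii) *$n$ is continuous and satisfies* (2) *and* (3′).

*Proof.* Lemmas 1 and 4 show that (i) implies (ii) and (iii). Assume (ii) or (iii), and suppose (i) fails. By Lemma 1(iii), there are $x_0$ and $y$ such that, with $k=n(x_0)$ and $m_0=x_0-k$,

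$$a_0=\langle m_0,n(y)-k\rangle>0 .$$

The coefficient $\sigma^2-\rho^2a_0$ takes every real value. Thus (2) gives

$$n(k+\mu m_0)=k\qquad\text{for all }\mu\in\mathbf R.\tag{5}$$

Take $w=y-k$ and $x=k+\delta m_0$, where $0<\delta\leqslant1$. Then $n(x)=k$, $m=\delta m_0$, and

$$\varepsilon=-\delta\,\langle m_0,\,n(y+\lambda\delta m_0)-k\rangle .\tag{6}$$

We choose the remaining variables so that $\varepsilon=-\sigma^2<0$.

Under (ii), take $\delta=1$, $\sigma^2=a_0$, $\tau=0$, and $\rho^2=8R^2/a_0$. Then $\lambda=0$ and $\varepsilon=-a_0$.

Under (iii), let $\lambda_0=8(2+\|m_0\|^2+\|w\|^2)^2$. By continuity at $y$, the right side of (6), with $\lambda=\lambda_0$, lies in $(-1,0)$ for small $\delta$. Fix such a $\delta$, and let $-\sigma^2$ be this value. Then $8R^2\leqslant\lambda_0$, so we can choose $\tau$ to make $\lambda=\lambda_0$.

In both cases $c_1=k$, and $u_1$ is a non-zero multiple of $m$. Suppose $c_j=k$ and $u_j$ is a non-zero multiple of $m$. By (5), $z_j=k$. Hence $c_{j+1}=k$ and $u_{j+1}=\varepsilon\langle u_j,e\rangle m$, which is non-zero because $\langle m,e\rangle=-\varepsilon\ne0$. We arrive at $u_{d+1}\ne\mathbf 0$, a contradiction. ∎

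COROLLARY 2. *Let $2\leqslant\dim H=d<\infty$. The projections onto closed convex sets can be characterized among continuous maps by identities of length at most $N$ if and only if $N\geqslant d+2$.*

*Proof.* Sufficiency is Theorem 2. For necessity, apply Theorem 1 to a non-symmetric linear idempotent. ∎

## V. Closed Convex Cones

For cones, the dependence on dimension disappears. Write $m(x)=x-n(x)$, and put

$$\alpha=1-\sigma^2\langle m(x),n(y)\rangle,\qquad\beta=1-\tau^2\langle m(x),n(y)\rangle .$$

Consider the following identities, each of length at most $3$:

$$\langle n(x),m(x)\rangle=0,\tag{7}$$

$$n\bigl(\alpha n(x)+\beta n(y)\bigr)=\alpha n(x)+\beta n(y),\tag{8}$$

$$n\bigl(\alpha m(x)+\beta m(y)\bigr)=\mathbf 0.\tag{9}$$

THEOREM 3. *In any real Hilbert space, a map $n$ is the projection onto a closed convex cone if and only if it satisfies* (7), (8), *and* (9).

*Proof.* For the projection onto a closed convex cone, Lemma 1(iv) gives (7) and $\alpha,\beta\geqslant1$. The argument of $n$ in (8) then lies in the cone, and the argument in (9) lies in its polar cone. Both identities follow.

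Conversely, let $K=n(H)$ and $M=m(H)$. Taking $\sigma=\tau=0$, we see that $n$ fixes each point of $K+K$ and vanishes on $M+M$. Hence these two sets have no non-zero point in common.

If $\langle m(x),n(y)\rangle>0$, then $\alpha$ and $\beta$ may be any numbers not exceeding $1$. Using $(\alpha,\beta)=(0,-1)$ in (8) and $(-1,0)$ in (9), we get

$$u\in K,\ v\in M,\ \langle u,v\rangle>0\quad\Longrightarrow\quad -u\in K,\ -v\in M.\tag{10}$$

Suppose such a pair $u,v$ exists. Put $u'=n(u+v)$, $v'=m(u+v)$, and $z=u'-u=v-v'$. By (7), $\langle u',v'\rangle=0$, so $z\ne\mathbf 0$.

If $-u'\in K$, then $-z=u+(-u')=v'+(-v)$ lies in both $K+K$ and $M+M$, which is impossible. So (10), applied to $u'$ and $\pm v$, gives $\langle u',v\rangle=0$. Likewise, $z=u'+(-u)=v+(-v')$ shows that $-v'\notin M$, and hence $\langle u,v'\rangle=0$. But now

$$\|z\|^2=\langle u'-u,v-v'\rangle=-\langle u,v\rangle<0 .$$

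Thus $\langle m(x),n(y)\rangle\leqslant0$ for all $x,y$, and Lemma 1(iv) applies. ∎

A single example shows that neither the length nor the use of inner products as coefficients can be improved in Theorem 3.

EXAMPLE. Let $\mathcal S$ be the space of real symmetric $2\times2$ matrices, let $D=\operatorname{diag}(1,3)$, and let $H_0$ be a Hilbert space, possibly zero. On $\mathcal S\oplus H_0$, consider the two equivalent inner products

$$\langle(X,z),(Y,w)\rangle=\operatorname{tr}(DXY)+\langle z,w\rangle,\qquad B_0\bigl((X,z),(Y,w)\bigr)=\operatorname{tr}(XY)+\langle z,w\rangle .$$

Every $H$ of dimension at least $3$ is isometric to such a space with the first inner product, and we make this identification. Write $X=X^+-X^-$ for the spectral decomposition into positive and negative parts, and define

$$\nu(X,z)=(X^+,\mathbf 0).$$

By Lemma 1(iv), $\nu$ is the projection onto a closed convex cone with respect to $B_0$. In particular, it is Lipschitz on $H$.

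However, $\nu$ is not the projection of $H$ onto any closed convex set. Take $u=(1,1)^T$, $v=(2,-1)^T$, $x=(-uu^T,\mathbf 0)$, and $y=(vv^T,\mathbf 0)$. Then

$$\langle x-\nu(x),\nu(y)-\nu(x)\rangle=-(u^Tv)(v^TDu)=1>0 .$$

Since $X^+X^-=0$, the map $n=\nu$ does satisfy (7), as well as

$$n\bigl(\alpha n(x)+\beta m(x)\bigr)=\alpha n(x)\qquad\text{for all constants }\alpha,\beta\geqslant0.\tag{11}$$

The fact used here, that complementary pairs of a cone may satisfy several independent bilinear relations, is familiar from the theory of Lyapunov rank [3].

THEOREM 4. *If $\dim H\geqslant3$, then $\nu$ satisfies every identity of length at most $2$ which is satisfied by all projections onto closed convex cones.*

*Proof.* By adding unused evaluations, we may take the length to be $2$. Fix $\xi$, and put $k=\nu(T_1(\xi))$, $m=T_1(\xi)-k$, $t=T_2(\xi,k)$, and $f(q)=F(\xi,k,q)$. We must show that $f(\nu(t))=0$. Since $k\perp m$, Lemma 1(iv) shows that $f(q)=0$ whenever

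$$\langle q,t-q\rangle=0,\qquad\langle m,q\rangle\leqslant0,\qquad\langle k,t-q\rangle\leqslant0.\tag{12}$$

If $t=\alpha k+\beta m$ with $\alpha,\beta\geqslant0$, then $\nu(t)=\alpha k$ by (11), and this vector satisfies (12).

Otherwise $t\neq\mathbf 0$, and the equation in (12) defines a sphere $S$. Let $a$ and $b$ be the projections of $t$ onto the cones $\{\alpha k\mid\alpha\geqslant0\}$ and $\{y\mid\langle m,y\rangle\leqslant0\}$. Both satisfy (12). They are distinct, since $t-b$ is a non-negative multiple of $m$ and $t$ is not of the form just treated. Their midpoint is thus strictly inside $S$.

Move from this midpoint in the direction $k-m$ (in any direction if $k=m=\mathbf 0$) until reaching a point $q_0\in S$. Each inequality in (12) is strict at $q_0$, unless its vector $m$ or $k$ is zero. So $f$ vanishes on a neighborhood of $q_0$ in $S$. On each great circle through $q_0$, $f$ is a trigonometric polynomial, and therefore $f$ vanishes on all of $S$. By (7), $\nu(t)\in S$. ∎

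Call an identity *plain* if each $T_i$ is a linear combination of vectors with constant coefficients; $F$ is unrestricted. A *plain law* asserts the conclusion $F=0$ of a plain identity under a hypothesis. The hypothesis may be any Boolean combination of linear equations, with constant coefficients, among the vector variables and the $k_i$.

Idempotence and positive homogeneity are expressed by plain identities, and the implication "$\Rightarrow$" in face-linearity is a plain law. The remaining implication of Ingram and Marsh has inner products in its hypothesis. From dimension $3$ on, no family of plain laws can take its place.

THEOREM 5. (i) *If $\dim H\geqslant3$, then $\nu$ obeys every plain law which is obeyed by all projections onto closed convex cones.*

(ii) *If $\dim H\leqslant2$, then plain identities characterize these projections among continuous maps.*

*Proof.* (i) Fix a value of $\xi$ at which the hypothesis holds for $\nu$. Let $t_i=(X_i,z_i)$ be the successive arguments, and let $k_i=\nu(t_i)$. For $0\leqslant s\leqslant1$, let $B_s=(1-s)B_0+s\langle\cdot,\cdot\rangle$. We have

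$$B_0(t_i-k_i,k_j)=-\operatorname{tr}(X_i^-X_j^+)\leqslant0 .$$

If equality holds, as it does when $i=j$, then $X_i^-X_j^+=0$, and so $B_s(t_i-k_i,k_j)=0$ for every $s$. The finitely many strict inequalities persist for small $s$.

Fix such a small $s$. Let $E$ be the span of the $k_i$ and the vectors of $\xi$, and let $J$ be a linear isometry from $(E,B_s)$ into $H$. By Lemma 1(iv), some projection $p$ onto a closed convex cone has $p(Jt_i)=Jk_i$ for all $i$. Apply $J$ to the vectors of $\xi$. Since the coefficients are constant and $J$ is injective, the successive values of $p$ are the $Jk_i$, and the hypothesis of the law still holds.

Hence $F(\xi,k_1,\dots,k_N)$ vanishes when its inner products are computed with $B_s$. This expression is a polynomial in $s$. It vanishes for all small $s\geqslant0$, and so also for $s=1$.

(ii) Use (7) and (11), together with (8) and (9) for all constants $\alpha,\beta\geqslant0$. Projections onto closed convex cones satisfy these identities. If a continuous map $n$ satisfies them, then

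$$K=n(H)=\{x\mid n(x)=x\},\qquad M=m(H)=n^{-1}(\mathbf 0)$$

are closed convex cones which meet only at $\mathbf 0$.

Suppose $\langle u,v\rangle>0$ for some $u\in K$ and $v\in M$. The segment $[u,v]$ is connected and misses $\mathbf 0$, so it contains a point $x\notin K\cup M$. Then $n(x)$ and $m(x)$ are non-zero and orthogonal, and so $\dim H=2$. By (11), the open quadrant which they generate misses $K\cup M$. It contains $x$, so it lies in the sector between the rays through $u$ and $v$. This is impossible, since that sector is acute. Lemma 1(iv) completes the proof. ∎

For cones in dimension at least $3$, the least length is $3$ whether or not continuity is assumed. For convex sets and arbitrary maps, Theorems 1 and 2 leave two possible values.

QUESTION 2. *Let $2\leqslant\dim H=d<\infty$. If continuity is not assumed, is the least length in Corollary 2 equal to $d+2$ or to $d+3$?*
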